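# The empirical estimator of a discrete distribution is inadmissible in total variation for large supports and samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether the empirical estimator of a discrete distribution can be improved without a loss at any underlying distribution. For squared $\ell_2$-loss this is known to be impossible. We prove that it is possible for $\ell_1$-loss, i.e. in total variation. There is an absolute constant $C$ such that, on $d\ge C$ points and for $n\ge Cd$ observations, the empirical estimator is dominated by an estimator whose values are probability vectors. Next, we consider an infinite support and $n$ larger than an absolute constant. We stack an arbitrary estimator, for example Grenander estimator, with the empirical estimator so that the result dominates the latter. Its risk is, up to a constant factor and a term $\sqrt{\log n/n}$, at most that of the given estimator on half of the sample. Here the estimates may have total mass less than one, and we show that this cannot be avoided. The proofs of domination are not constructive and give no numerical values of the constants.

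## 1 Introduction

This work is motivated by the stacked estimators of Pastukhov [19, 20]. They are convex combinations of the empirical estimator of a probability mass function (p.m.f.) with a shape constrained estimator, such as Grenander estimator or the rearrangement estimator, cf. [13]. In [19] it was proved that stacking never increases the error if the true p.m.f. is decreasing. The simulations in that paper show more: stacked Grenander estimator was better than the empirical estimator, in $\ell_1$ and in $\ell_2$, also for increasing and bimodal distributions. This raises the question whether one can benefit from a shape constraint when it holds and lose nothing, at any p.m.f., when it fails.

For squared $\ell_2$-loss the answer is negative, because the empirical estimator is admissible, cf. [14, 1, 4], and [18] for a weighted quadratic loss. Furthermore, in [11] it was shown that Stein's paradox cannot arise from combining independent problems with finite sample spaces. For these reasons it is often said that there is no Stein effect for the multinomial distribution. The shrinkage estimators studied in [9, 23, 2] improve the quadratic risk only on a part of the simplex.

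For $\ell_1$-loss the empirical estimator is asymptotically minimax on a fixed finite support, cf. [12, 16]. On large supports it can be far from optimal, cf. [12], and the estimator in [24] is optimal among label invariant estimators for every p.m.f., up to a vanishing additive term. These results do not decide admissibility. The technical report version of [1] states inadmissibility for a non-quadratic loss, but to our knowledge the question has not been settled for total variation.

In this paper we prove that in $\ell_1$ the answer is positive. First, the empirical estimator is inadmissible among probability vectors on $d$ points, provided that $d$ and $n/d$ exceed an absolute constant (Theorem 1). Second, on $\mathbb N$ the improvement can be large. For all sufficiently large $n$ and any estimator $\hat h_m$ based on $m=\lfloor n/2\rfloor$ observations, there is a stacked estimator $\hat\phi_n$ of total mass at most one such that
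$$
\mathbb E\|\hat\phi_n-p\|_1\le\min\Big\{\mathbb E\|\hat p_n-p\|_1,\ \ C\,\mathbb E\|\hat h_m-p\|_1+C\sqrt{\log n/n}\Big\}
$$
for every p.m.f. $p$ (Theorem 2). Here $\hat p_n$ is the empirical estimator, and the first bound has no remainder term.

The idea of the proof is as follows. If the empirical estimator is nearly Bayes, then all the observed frequencies are nearly posterior quantiles of the same level. Consider samples with one frequent value and many rare ones. The condition for the frequent value forces the prior to be almost invariant under rescaling of the rare probabilities. The rare values then form a Poisson empirical Bayes problem, cf. [21], in which one mixing measure has to work at all scales. This would imply that the gamma distribution with shape $7/3$ has median $2$, which is false.

The reduction of admissibility to Bayes risks is classical, cf. [22]. The statistic which selects our mixture parameter follows the convex statistics with bounded differences used for identity testing in [7, 10].

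Section 2 contains the notation and Section 3 the choice of the mixture parameters. The main theorems are in Section 4. In Section 5 we apply them to Grenander estimator, and in Section 6 we discuss open problems. The longer proofs are collected in Appendix.

## 2 Statement of the problem and notation

Let $z_1,\dots,z_n$ be i.i.d. with a p.m.f. $p$ on $\mathbb N=\{0,1,\dots\}$. Let $x=(x_j)$ be the frequency data, $k(x)$ the number of distinct observed values and $\hat p_n=x/n$. The risk of an estimator is
$$
R(\hat\phi,p)=\mathbb E_p\|\hat\phi-p\|_1 .
$$
An estimator *dominates* $\hat p_n$ if its risk is at most $R(\hat p_n,p)$ for all $p$ and is smaller for some $p$. A *sub-probability vector* has nonnegative components with sum at most one. We write $U(s)$ for the uniform p.m.f. on $\{0,\dots,s\}$, and $c,C$ for positive absolute constants which may change from line to line.

We have $R(\hat p_n,p)=\sum_jr(p_j)$, where $r(q)=\mathbb E|\mathrm{Bin}(n,q)/n-q|$. By the monotone coupling of binomial variables, $r$ is $2$-Lipschitz. Also,
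$$
2q(1-q)^n\le r(q)\le\min(2q,\sqrt{q/n}),\qquad r(q)\ge c\min(q,\sqrt{q/n})\ \text{ for } q\le\tfrac12 . \tag{2.1}
$$
The last bound is Hölder's inequality between the first, second and fourth absolute central moments.

We will often use McDiarmid's inequality [17]. If a function of $n$ independent arguments changes by at most $L$ when one argument is changed, then it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(nL^2))$.

Next, let $n\ge6$ and $m=\lfloor n/2\rfloor$. Let $h=\hat h_m$ be any probability vector computed from $z_1,\dots,z_m$. Put $J=\{j:h_j>1/(8n)\}$ and, for $0\le\theta\le1/2$,
$$
h^\theta_j=\begin{cases}h_j,&j\in J,\\ (1-\theta)h_j,&j\notin J.\end{cases}
$$
Our estimator is
$$
\tilde\phi_n=\hat\beta_n\,h^{\hat\theta_n}+(1-\hat\beta_n)\,\hat p_n,\qquad 
\hat\phi_n=\Big(1-\frac1n\Big)\tilde\phi_n+\frac1n\,\hat\psi_n . \tag{2.2}
$$
The parameters $\hat\beta_n$ and $\hat\theta_n$ are defined in the next section. The estimator $\hat\psi_n$ comes from Theorem 1(ii). It does not depend on the choice of $\hat h_m$, and it moves $\tilde\phi_n$ by at most $2/n$ in $\ell_1$.

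## 3 Data-driven selection of the mixture parameters

Let $x'_j$ be the frequencies of $z_{m+1},\dots,z_{2m}$. Put $\eta_j=mh_j$, $\sigma_j=\max(1,\sqrt{\eta_j})$, and
$$
G_j(t)=\frac1{\sigma_j}\sum_{i\in\mathbb N:\,|i-\eta_j|\le6\sigma_j}(t-i-1)_+,\qquad F_j(\lambda)=\mathbb E\,G_j\big(\mathrm{Bin}(m,\lambda/m)\big).
$$
We measure the lack of fit of $h$ by
$$
V=\frac1m\sum_j\Big\{G_j(x'_j)-F_j(\eta_j)-F_j'(\eta_j)(x'_j-\eta_j)\Big\}.
$$
Since $G_j(0)=0$ and the increments of $G_j$ lie in $[0,13]$, we have $F_j(0)=0$ and $0\le F_j'\le13$. Therefore, the series converges absolutely, and changing one of $z_{m+1},\dots,z_{2m}$ changes $V$ by at most $26/m$. Further, let
$$
v=\mathbb E[V\mid z_1,\dots,z_m],\qquad a_n=\frac1m\sum_{j\in J}\sigma_j,\qquad b_n=\sum_{j\notin J}h_j .
$$

**Lemma 1.** *We have $0\le v\le13\|h-p\|_1$. Also, there are absolute constants $c_1\in(0,1]$ and $C_1$ such that for all $p$, $h$ and $0\le\theta\le1/2$*
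$$
\|h^\theta-p\|_1\le R(\hat p_n,p)+C_1v+\frac2{\sqrt m}-c_1a_n-\theta b_n .
$$

**Proof.** See Appendix. $\square$

Let $T$ be the constant from Lemma 3 below, and let $C_2$ be a large absolute constant, which is fixed in the proof of Theorem 2. Put $W=C_1V_++C_2\sqrt{\log n/n}$ and
$$
\hat\beta_n=\begin{cases}1,&\text{if } W\le c_1a_n+b_n/2\ \text{ and }\ k(x)\ge2T+2,\\0,&\text{otherwise,}\end{cases}
\qquad\hat\theta_n=\min\Big(\frac12,\frac W{b_n}\Big), \tag{3.1}
$$
with $\hat\theta_n=1/2$ if $b_n=0$.

## 4 Theoretical properties of the estimators

### 4.1 Inadmissibility of the empirical estimator

First, we study an auxiliary Bayes problem. Fix $K\ge5$ and let $N=n-K-1\ge0$. The p.m.f. $p$ is drawn from a finitely supported prior $\Pi$ under which $p_0,\dots,p_K>0$. The sample consists of the values $0,1,\dots,K$, followed by $N$ observations which, given $p$, are i.i.d. from $p$. As before, $x$ denotes the frequencies of all $n$ values. We estimate $\lambda=np$ in two cases.

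- **(P)** All p.m.f. are supported on $\{0,\dots,K\}$. The action set $\mathcal A(x)$ consists of the nonnegative vectors on this set with sum $n$.
- **(S)** The p.m.f. are on $\mathbb N$. The action set $\mathcal A(x)$ consists of the nonnegative vectors supported on the observed values with sum at most $n$.

The posterior gain of the Bayes action over $x$ is
$$
\gamma(x)=\max_{f\in\mathcal A(x)}\mathbb E\big[\|x-\lambda\|_1-\|f-\lambda\|_1\,\big|\,x\big]\ge0 .
$$
Let $\delta=K^{-3}$. We call $x$ *balanced* if $\gamma(x)\le\delta^2$.

**Lemma 2.** *If $x$ is balanced, then for all observed values $i,j$*
$$
\mathbb P(\lambda_i\ge x_i+\delta\mid x)+\mathbb P(\lambda_j\le x_j-\delta\mid x)\le1+\delta. \tag{4.1}
$$
*If, in addition, $k(x)\le2K^2$, then*
$$
\mathbb P(\lambda_0\le x_0+\tfrac12\mid x)\ge\delta,\qquad\mathbb P(\lambda_0\ge x_0-\tfrac12\mid x)\ge\delta. \tag{4.2}
$$

**Proof.** For $i=j$ the events in (4.1) are disjoint. For $i\ne j$ move mass $\delta$ from $x_j$ to $x_i$. If $L$ denotes the left side of (4.1), then this action gains at least $2\delta(L-1)$, which proves (4.1).

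Let $q$ be the first probability in (4.2). The sum of $\lambda_j$ over the observed values is at most $n$. Hence, if $\lambda_0>x_0+1/2$, then some other observed $j$ has $\lambda_j\le x_j-1/(4K^2)\le x_j-\delta$. By (4.1) with $i=0$, each of these events has probability at most $q+\delta$. Therefore $1-q\le2K^2(q+\delta)$, which gives $q\ge\delta$ since $K\ge5$.

In case (P) the sum of $\lambda_j$ over the observed values equals $n$, so the second bound follows in the same way. In case (S) we may decrease $x_0$ by $1/2$, so for every $x$
$$
\gamma(x)\ge\mathbb P(\lambda_0\le x_0-\tfrac12\mid x)-\tfrac12 . \tag{4.3}
$$
Thus the second probability in (4.2) is at least $1/2-\delta^2\ge\delta$. $\square$

Next, let $E_\ell$ be the event that the first $\ell$ of the $N$ random observations are different from $0$ and the others are equal to $0$. Let $Z_\ell=\mathbb P(E_\ell)>0$ and $\mathbb P_\ell=\mathbb P(\cdot\mid E_\ell)$. The following lemma is the main step of the paper.

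**Lemma 3.** *There is an absolute integer $T\ge5$ with the following property. If $K\ge T$ and $n\ge6TK$, then in both cases and for every prior $\Pi$ there is $\ell\le TK$ such that*
$$
\mathbb P_\ell(x\text{ is not balanced})>e^{-K}.
$$

**Proof.** See Appendix. $\square$

A prior could give very small probability to the events $E_\ell$. The next lemma shows that this does not help.

**Lemma 4.** *In case (P), if $K\ge T$ and $n\ge6TK$, then $\inf_\Pi\mathbb E\gamma(x)>0$. In case (S) with $K=T$ there are absolute constants $C$ and $n_0$ such that $\inf_\Pi\mathbb E\gamma(x)\ge n^{-C}$ for all $n\ge n_0$.*

**Proof.** See Appendix. $\square$

Now we can prove inadmissibility.

**Theorem 1.**

*(i) Let $d>T$ and $n\ge6Td$. There is an estimator $\hat\psi_n$ with values in the probability vectors on $\{0,\dots,d-1\}$ such that*
$$R(\hat\psi_n,p)\le R(\hat p_n,p)$$
*for every p.m.f. $p$ on this set. The inequality is strict if all $p_j$ are positive.*

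*(ii) There are absolute constants $C_0$ and $n_0$ such that for every $n\ge n_0$ some estimator $\hat\psi_n$ with values in the sub-probability vectors satisfies*
$$
R(\hat\psi_n,p)\le R(\hat p_n,p)-n^{-C_0}D(p)
$$
*for every p.m.f. $p$ on $\mathbb N$. Here $D(p)$ is the probability that $z_1,\dots,z_{T+1}$ are distinct.*

**Proof.** For (i) we use case (P) with $K=d-1$, and for (ii) case (S) with $K=T$. Let $\varepsilon>0$ be the lower bound from Lemma 4, and let $D_K(p)$ be the probability that $z_1,\dots,z_{K+1}$ are distinct.

Let $\mathcal E$ be the set of estimators $\psi$ such that $n\psi(x)\in\mathcal A(x)$ if $k(x)>K$, and $\psi(x)=x/n$ otherwise. This set is convex, and it is compact in the product topology. For every $p$ the function
$$
\Delta(\psi,p)=n\{R(\psi,p)-R(\hat p_n,p)\}+\varepsilon D_K(p)
$$
is convex in $\psi$, and it is continuous by bounded convergence.

Take any finitely supported prior $\pi$ for the original i.i.d. model, and let $\psi$ be a Bayes rule in $\mathcal E$. Its posterior gain over $\hat p_n$ is nonnegative for every sample. Condition on any distinct values of $z_1,\dots,z_{K+1}$ which have positive probability, and relabel them as $0,\dots,K$. This gives the auxiliary problem, with $\Pi$ equal to the conditional law of $p$. The posterior given the whole sample is unchanged. By Lemma 4, the conditional expected gain is at least $\varepsilon/n$. Summing over the values of $z_1,\dots,z_{K+1}$ we get
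$$\int\Delta(\psi,p)\,d\pi(p)\le0.$$

Now fix $p^1,\dots,p^k$. For continuous convex functions on a compact convex set the minimax theorem [8] gives
$$
\min_{\psi\in\mathcal E}\max_i\Delta(\psi,p^i)=\max_\pi\min_{\psi\in\mathcal E}\sum_i\pi_i\Delta(\psi,p^i)\le0 .
$$
Hence the closed sets $\{\psi:\Delta(\psi,p)\le0\}$ have the finite intersection property, and by compactness they have a common point. Finally, in (i) we have $D_K(p)=d!\prod_jp_j$. $\square$

### 4.2 Domination and rate of convergence of the stacked estimator

The gain in Theorem 1(ii) is polynomial in $n$. This is enough to pay for the rare mistakes of the rule (3.1).

**Theorem 2.** *There are absolute constants $C_2$, $C$ and $n_0$ such that, for all $n\ge n_0$ and every $\hat h_m$, the sub-probability estimator (2.2) has the following properties.*

*(i) For every p.m.f. $p$ on $\mathbb N$ we have $R(\hat\phi_n,p)\le R(\hat p_n,p)$. The inequality is strict if the support of $p$ has more than $T$ points.*

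*(ii) For every p.m.f. $p$ on $\mathbb N$*
$$
R(\hat\phi_n,p)\le C\Big\{R(\hat h_m,p)+\sqrt{\log n/n}\Big\}.
$$

**Proof.** Write $R_0=R(\hat p_n,p)$ and $A=2(T+C_0+4)$. By McDiarmid's inequality there is $\xi=C\sqrt{\log n/n}$ such that the event
$$
\mathcal G=\{V\ge v-\xi,\ \ \|\hat p_n-p\|_1\ge R_0-\xi\}
$$
has probability at least $1-n^{-A}$. Choose $C_2$ so that $C_2\sqrt{\log n/n}\ge(C_1+1)\xi+2/\sqrt m$.

First, we prove (i). Note that $\hat\theta_nb_n=\min(b_n/2,W)$. Hence $\hat\beta_n=1$ implies $c_1a_n+\hat\theta_nb_n\ge W$. On $\mathcal G\cap\{\hat\beta_n=1\}$ Lemma 1 then gives
$$
\|\tilde\phi_n-p\|_1\le R_0-\xi\le\|\hat p_n-p\|_1 .
$$
Therefore, $\tilde\phi_n$ can be worse than $\hat p_n$ only on $\mathcal G^c\cap\{k(x)\ge2T+2\}$, and there by at most $2$. By the union bound over sets of $2T+2$ indices and by independence,
$$
\mathbb P\big(k(x)\ge2T+2\big)\le n^{2T+2}D(p)^2 .
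$$
The Cauchy–Schwarz inequality yields $R(\tilde\phi_n,p)-R_0\le2n^{T+1-A/2}D(p)$. From convexity of the risk and Theorem 1(ii) we obtain
$$
R(\hat\phi_n,p)-R_0\le\big(2n^{-C_0-3}-n^{-C_0-1}\big)D(p).
$$
This proves (i), since $D(p)>0$ when the support has more than $T$ points.

Next, we prove (ii). If $\hat\beta_n=1$, then $\|\tilde\phi_n-p\|_1\le\|h-p\|_1+W$. If $W>c_1a_n+b_n/2$, then the Lipschitz property of $r$ and (2.1) give
$$
R_0\le a_n+2b_n+2\|h-p\|_1\le\frac4{c_1}W+2\|h-p\|_1 .
$$
By McDiarmid's inequality, $\mathbb E\big|\|\hat p_n-p\|_1-R_0\big|$ and $\mathbb E|V-v|$ are at most $C/\sqrt n$. In particular, by Lemma 1, $\mathbb EW\le C\{R(\hat h_m,p)+\sqrt{\log n/n}\}$. Altogether,
$$
R(\tilde\phi_n,p)\le C\Big\{R(\hat h_m,p)+\sqrt{\log n/n}\Big\}+R_0\,\mathbb P\big(k(x)<2T+2\big).
$$

It remains to bound the last term. Let $\kappa=\mathbb Ek(x)$, so that $\kappa\ge1$ and $\kappa\ge\frac12\sum_j\min(np_j,1)$. By (2.1) and the Cauchy–Schwarz inequality, $R_0\le3\sqrt{\kappa/n}$. The indicators $1\{x_j>0\}$ are negatively correlated, so $\mathrm{Var}\,k(x)\le\kappa$. Chebyshev's inequality gives $\mathbb P(k(x)<2T+2)\le C/\kappa$. Thus the last term is at most $C/\sqrt n$. Finally, $\|\hat\phi_n-\tilde\phi_n\|_1\le2/n$. $\square$

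### 4.3 The total mass of the estimator

Theorem 2 becomes false if the estimates are required to be probability vectors. This follows from the next result, with $\hat h_m\equiv U(s)$ and $s$ large.

**Proposition 1.** *Fix $n$. Let $\hat\phi$ take values in the probability vectors on $\mathbb N$ and satisfy $R(\hat\phi,p)\le R(\hat p_n,p)$ for all $p$. Then $R(\hat\phi,U(s))\to2$ as $s\to\infty$, uniformly over such estimators.*

**Proof.** Let $p$ be uniform on a uniformly chosen $n$-point subset $A$ of $\{0,\dots,s\}$, and let $O$ be the set of observed values. Then $\frac12\|\hat p_n-p\|_1=|A\setminus O|/n$, and
$$
\tfrac12\|\hat\phi-p\|_1=\sum_{j\in A}\big(\tfrac1n-\hat\phi_j\big)_+\ge\sum_{j\in O}\big(\tfrac1n-\hat\phi_j\big)_++\frac{|A\setminus O|}n-\sum_{j\in A\setminus O}\hat\phi_j .
$$
Given the sample, an unobserved value belongs to $A$ with probability at most $n/(s+1-n)$. Therefore, the assumption on $\hat\phi$ implies
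$$
\mathbb E\sum_{j\in O}\big(\tfrac1n-\hat\phi_j\big)_+\le\frac n{s+1-n}.
$$
All the observations are distinct with probability $n!/n^n$, and then the last sum is at least $1-\sum_{j\in O}\hat\phi_j$. Given this event, the sample is distributed as a sample from $U(s)$ conditioned to be distinct. Under $U(s)$ this condition has probability tending to one. Hence, under $U(s)$, $\mathbb E\sum_{j\in O}\hat\phi_j\to1$, while $O$ has mass at most $n/(s+1)$. $\square$

## 5 Performance of the stacked Grenander estimator

In this section $\hat h_m$ is Grenander estimator $\hat g_m$, i.e. the decreasing isotonic regression of $\hat p_m$, and $n\ge n_0$. If $p$ is not decreasing, then Theorem 2(i) already shows that nothing is lost. For decreasing $p$ we use the discrete form of a bound of Birgé [3].

**Lemma 5.** *Let $p$ be decreasing. Partition $\mathbb N$ into finite intervals $I$, and let $\bar p$ be obtained by averaging $p$ over each of them. Then*
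$$
R(\hat g_m,p)\le2\|p-\bar p\|_1+C\sum_I\sqrt{p(I)/m}.
$$

**Proof.** Let $\mathrm{iso}_I$ denote the decreasing isotonic regression on $I$. Adjacent violators may be pooled in any order, so we can compute $\hat g_m$ by first applying all the maps $\mathrm{iso}_I$. Isotonic regression is an $\ell_1$-contraction [25], and it commutes with the addition of constants. Therefore,
$$
\|\hat g_m-p\|_1\le\sum_I\|\mathrm{iso}_I(\hat p_m)-p|_I\|_1\le2\|p-\bar p\|_1+\sum_I\|\mathrm{iso}_I(\hat p_m-p)\|_1 .
$$
By the least concave majorant representation, the last norm is at most three times the largest absolute partial sum of $\hat p_m-p$ in $I$. The mean of this maximum is at most $C\sqrt{p(I)/m}$, by the Dvoretzky–Kiefer–Wolfowitz inequality applied conditionally on the number of observations in $I$. $\square$

First, let $p=U(s)$. Lemma 5 with $I=\{0,\dots,s\}$ and Theorem 2 give
$$R(\hat\phi_n,U(s))\le C\sqrt{\log n/n}\quad\text{for all } s.$$
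At the same time, (2.1) gives $R(\hat p_n,U(s))\ge2/e$ for $s\ge n$.

Second, let $p_j\propto(j+1)^{-\alpha}$ with fixed $1<\alpha<3/2$. Let $\mu_i$ be the mass of the block $2^i\le j+1<2^{i+1}$. Split this block into $\min(2^i,\lceil(m\mu_i)^{1/3}\rceil)$ intervals of nearly equal length. Its contribution to the bound in Lemma 5 is at most $C(\mu_i^{2/3}m^{-1/3}+\sqrt{\mu_i/m})$, and $\mu_i$ decreases geometrically. Together with (2.1) this gives
$$
R(\hat\phi_n,p)=O(n^{-1/3}),\qquad R(\hat p_n,p)\ge c_\alpha n^{-(1-1/\alpha)} .
$$
Since $1-1/\alpha<1/3$, the dominating estimator has a strictly faster rate at this p.m.f.

## 6 Conclusion and discussion

We have shown that, for large supports and samples, the admissibility of the empirical estimator does not carry over from squared error to $\ell_1$-loss. For sub-probability estimates and large $n$, a shape constraint can be used without any increase of the $\ell_1$-risk at any p.m.f. This is proved for the estimator (2.2). We make no such claim for the leave-one-out estimator of [19].

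Several questions remain. First, the constant $T$ comes from a compactness argument and $\hat\psi_n$ from the minimax theorem. It would be interesting to find an explicit dominating estimator, and the smallest support for which one exists.

Second, Theorem 1(i) does not quantify the improvement. Proposition 1 limits what probability vectors can achieve on $\mathbb N$, but it does not exclude a large gain on $d$ points when $n\ge Cd$.

Third, one can ask the same question for other losses. For squared error, posterior quantiles are replaced by posterior means, and the analogue of equation (7.1) below has the solution $\mu(du)=du/u$. This is why the argument does not apply to that loss.

## 7 Appendix

We start with the fact about Poisson mixtures which produces the contradiction in Lemma 3. We need two known results.

First, by Ramanujan's formula, cf. [6], if $X$ is Poisson with integer mean $k$, then $\mathbb P(X<k)+\vartheta_k\mathbb P(X=k)=1/2$ with $\vartheta_k\to1/3$. The derivative of $\mathbb P(X<k)$ with respect to the mean is $-\mathbb P(X=k-1)$. Hence, by Stirling's formula, for a real mean $\lambda\to\infty$
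$$
\mathbb P(X<\lambda)=\frac12+\frac{\lceil\lambda\rceil-\lambda-1/3+o(1)}{\sqrt{2\pi\lambda}} .
$$

Second, the median of the gamma distribution with shape $\alpha$ and unit scale is strictly larger than $\alpha-1/3$, cf. [5]. We only use $\alpha=7/3$, for which the interval $[0,2]$ has probability about $0.497$.

**Lemma 6.** *Let $\mu$ be a nonzero measure on $(0,\infty)$ with $\int ue^{-u}d\mu(u)<\infty$. There is no function $\tau$ such that, for all but countably many $s\ge2$,*
$$
\int\big(1\{su>a\}-\tau(s)\big)\,u^ae^{-su}\,d\mu(u)=0\qquad\text{for all integers }a\ge2. \tag{7.1}
$$

**Proof.** Suppose that (7.1) holds. The case $a=2$ shows that $\tau$ is measurable. Below, $s$ avoids the exceptional set.

Take a smooth $\zeta\ge0$ with compact support in $(0,\infty)$ and $\int\zeta\,d\mu>0$. For large $s$ multiply (7.1) by $\zeta(a/s)s^a/a!$ and sum over $a$. With $X$ Poisson with mean $su$, we get
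$$
\big(\tau(s)-\tfrac12\big)\int\mathbb E\zeta(X/s)\,d\mu(u)=\int\mathbb E\Big[\zeta(X/s)\big(1\{X<su\}-\tfrac12\big)\Big]d\mu(u).
$$
Chernoff's bounds give a compact interval $I\subset(0,\infty)$, containing the support of $\zeta$, such that $\mathbb E\zeta(X/s)\le C_\zeta e^{-c_\zeta s}ue^{-u}$ for $u\notin I$ and large $s$. So the integrals over the complement of $I$ are exponentially small.

Uniformly on $I$ we have $\mathbb E\zeta(X/s)\to\zeta(u)$. By Taylor's formula, the integrand on the right equals
$$
\zeta(u)\big(\mathbb P(X<su)-\tfrac12\big)-\frac{\zeta'(u)}{2s}\,\mathbb E|X-su|+O(1/s),
$$
where $\mathbb E|X-su|\sim\sqrt{2su/\pi}$. Therefore, $b(s)=\sqrt{2\pi s}\,(\tau(s)-1/2)$ is bounded as $s\to\infty$, and
$$
b(s)\int\zeta\,d\mu=\int\Big\{\big(\lceil su\rceil-su-\tfrac13\big)\frac{\zeta(u)}{\sqrt u}-\sqrt u\,\zeta'(u)\Big\}d\mu(u)+o(1).
$$

Average this over $s\in[L,2L]$ and let $L\to\infty$. The average of $\lceil su\rceil-su$ tends to $1/2$ for every $u>0$. Hence the average of $b(s)$ has a limit $b$, which does not depend on $\zeta$, and
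$$
\int\Big\{\frac{\zeta(u)}{6\sqrt u}-\sqrt u\,\zeta'(u)-b\,\zeta(u)\Big\}d\mu(u)=0 .
$$
Every smooth function with compact support in $(0,\infty)$ is a difference of two functions $\zeta$ as above. Thus $\tilde\mu=\sqrt u\,\mu$ satisfies $\tilde\mu'=\{b/\sqrt u-1/(6u)\}\tilde\mu$ in the sense of distributions. Solving this equation, we find
$$
\mu(du)\propto u^{-2/3}e^{2b\sqrt u}\,du .
$$
Finally, take $a=2$ in (7.1) and substitute $w=su$. By dominated convergence,
$$
\tau(s)\to\frac1{\Gamma(7/3)}\int_2^\infty w^{4/3}e^{-w}\,dw>\frac12 .
$$
This contradicts the boundedness of $b(s)$. $\square$

In the next two proofs we use the notation
$$
S=n-\lambda_0=n(1-p_0),\qquad\rho(s)=\frac s{n-s},
$$
so that $\rho(S)=(1-p_0)/p_0$. On $E_\ell$ let $w_1,\dots,w_\ell$ be the nonzero random observations. Under $\mathbb P_\ell$ and given $p$, they are i.i.d. with probabilities $p_j/(1-p_0)$, $j\ge1$. The law of $p$ given $w_1,\dots,w_\ell$ is the posterior given $x$.

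Since $\mathbb P(E_\ell\mid p)=p_0^N\rho(S)^\ell$, we have
$$
\mathbb E_\ell\,\rho(S)^b=Z_{\ell+b}/Z_\ell\qquad(0\le\ell+b\le N). \tag{7.2}
$$
For $b\ge0$ the law of $(p,w_1,\dots,w_\ell)$ under $\mathbb P_{\ell+b}$ has density $\rho(S)^bZ_\ell/Z_{\ell+b}$ with respect to its law under $\mathbb P_\ell$.

Finally, on $E_\ell$ we have $x_0=n-K-\ell$ and $k(x)\le K+\ell+1$. So, if $\ell\le K^2$ and $x$ is balanced, then (4.2) gives
$$
\mathbb P(S\ge K+\ell-1\mid x)\ge\delta,\qquad\mathbb P(S\le K+\ell+1\mid x)\ge\delta. \tag{7.3}
$$

**Proof of Lemma 3.** Suppose that the lemma is false. Then, in one of the two cases and along a sequence $T\to\infty$, there are $K\ge T$, $n\ge6TK$ and priors such that
$$
\mathbb P_\ell(x\text{ is not balanced})\le e^{-K}\quad\text{for all }\ell\le TK. \tag{7.4}
$$
All limits below are taken along this sequence. We call a sequence of events *negligible* if, for some $\varepsilon>0$, their probabilities are eventually at most $e^{-\varepsilon K}$.

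Let $H=\lfloor\sqrt K\rfloor$. For fixed $t>0$ let $\ell(t)$ be the largest multiple of $H$ not exceeding $tK$, and write $\mathbb P^t=\mathbb P_{\ell(t)}$.

*Step 1: comparison of different $t$.* For $s\le n/2$ we have $1/s\le(\log\rho)'(s)\le2/s$. Hence, for $\ell+H\le TK$, the ratio of $\rho(K+\ell+H+1)^H$ to $\rho(K+\ell-1)^H$ is bounded by an absolute constant. By (7.3), for balanced $x$ on $E_\ell$,
$$
\mathbb E[\rho(S)^H\mid x]\ge c\delta\,\rho(K+\ell)^H .
$$
Next, we bound $\mathbb E_\ell\rho(S)^H$ and $\mathbb E_{\ell+H}\rho(S)^{-H}$ from below using (7.3) and (7.4). By (7.2), this gives
$$
c\delta\le\frac{Z_{\ell+H}}{Z_\ell\,\rho(K+\ell)^H}\le\frac1{c\delta}. \tag{7.5}
$$
Consequently, the density of $(w_1,\dots,w_\ell)$ under $\mathbb P_{\ell+H}$ with respect to $\mathbb P_\ell$ is at least $(c\delta)^2$ at the balanced samples. For any event $A$ determined by $w_1,\dots,w_\ell$ we get
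$$
\mathbb P_\ell(A)\le(c\delta)^{-2}\,\mathbb P_{\ell+H}(A)+e^{-K}.
$$
There are $O(\sqrt K)$ steps between $\ell(t)$ and $\ell(t')$, and $(c\delta)^{-O(\sqrt K)}=e^{o(K)}$. Therefore, *if $t<t'$, an event determined by $w_1,\dots,w_{\ell(t)}$ which is negligible under $\mathbb P^{t'}$ is also negligible under $\mathbb P^t$.*

*Step 2: concentration of $S$.* Fix a small $\varepsilon>0$ and let $b=\ell(t+\varepsilon)-\ell(t)\sim\varepsilon K$. Note that $\rho(s)/\rho(s')\le s/s'$ for $s\le s'$. By Markov's inequality, (7.2) and (7.5),
$$
\mathbb P^t\big(S\ge(1+t+2\varepsilon)K\big)\le e^{o(K)}\Big(\frac{1+t+\varepsilon}{1+t+2\varepsilon}\Big)^b .
$$
In the same way, using $\rho(S)^{-b}$ with $b=\ell(t)-\ell(t-\varepsilon)$,
$$
\mathbb P^t\big(S\le(1+t-2\varepsilon)K\big)\le e^{o(K)}\Big(\frac{1+t-2\varepsilon}{1+t-\varepsilon}\Big)^b .
$$
So the event $\{|S/K-1-t|>\varepsilon\}$ is negligible under $\mathbb P^t$ for every $\varepsilon>0$.

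*Step 3: the profile of the rare values.* For $1\le j\le K$ put $u_j=Kp_j/(1-p_0)$, so that $\lambda_j=(S/K)u_j$. Let $\nu_p$ be the empirical measure of $u_1,\dots,u_K$. It belongs to the set $\mathcal M$ of probability measures on $[0,\infty)$ with mean at most one. This set is compact in a metric $\mathrm d$ for weak convergence.

Let $y_j$ be the frequency of $j$ among $w_1,\dots,w_{\ell(t)}$. For $a,i\in\mathbb N$ put
$$
M_{a,i}=\frac1K\sum_{j=1}^Ke^{-iu_j}1\{y_j=a\},\qquad m_{a,i}(\nu)=\int e^{-iu}\,\frac{(tu)^ae^{-tu}}{a!}\,d\nu(u).
$$
Given $p$, the variable $y_j$ is $\mathrm{Bin}(\ell(t),u_j/K)$. For fixed $a$ the error of the Poisson approximation to $\mathbb P(y_j=a\mid p)$ tends to zero uniformly in $u_j\in[0,K]$. Also, the variance of $y_j$ is at most $tu_j$. Apply McDiarmid's inequality conditionally on $p$. For every $\varepsilon>0$ it shows that the events
$$
|M_{a,i}-m_{a,i}(\nu_p)|>\varepsilon,\qquad\frac1K\sum_{j=1}^K\Big|y_j-\frac{\ell(t)u_j}K\Big|>\int\sqrt{tu}\,d\nu_p(u)+\varepsilon \tag{7.6}
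$$
are negligible, uniformly in $p$. In particular, they are negligible under $\mathbb P^{t'}$ for all $t'\ge t$.

The map $\nu\mapsto(m_{a,0}(\nu))_{a\ge0}$ from $\mathcal M$ to $[0,1]^{\mathbb N}$ is continuous. It is injective, since these numbers determine the Laplace transform of $\nu$ on $[0,t]$. By compactness its inverse is uniformly continuous. The numbers $M_{a,0}$ are observable. Therefore, a minimum distance estimator $\hat\nu_t\in\mathcal M$, which depends only on $w_1,\dots,w_{\ell(t)}$, has the property that
$$
\{\mathrm d(\hat\nu_t,\nu_p)>\varepsilon\}\ \text{ is negligible under }\mathbb P^{t'}\text{ for all }t'\ge t\text{ and }\varepsilon>0. \tag{7.7}
$$

*Step 4: one profile for all $t$.* Let $\mathcal S_t$ be the set of $\nu\in\mathcal M$ such that none of the events $\{\mathrm d(\nu_p,\nu)<\varepsilon\}$, $\varepsilon>0$, is negligible under $\mathbb P^t$. A finite union of negligible events is negligible, so $\mathcal S_t\ne\emptyset$ by compactness.

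We claim that $\mathcal S_t\subset\mathcal S_{t'}$ for $t<t'$. Indeed, assume that $\{\mathrm d(\nu_p,\nu)<3\varepsilon\}$ is negligible under $\mathbb P^{t'}$. By (7.7), so is $\{\mathrm d(\hat\nu_t,\nu)<2\varepsilon\}$. By Step 1, the latter event is negligible under $\mathbb P^t$. By (7.7) again, $\{\mathrm d(\nu_p,\nu)<\varepsilon\}$ is negligible under $\mathbb P^t$, which proves the claim.

From now on we fix $\nu\in\mathcal S_1$. Then $\nu\in\mathcal S_t$ for all $t\ge1$.

*Step 5: choice of the samples.* Fix $t\ge1$ and put $s=1+t$ and $\ell=\ell(t)$. Under $\mathbb P^t$ we have $x_j=y_j+1$ for $1\le j\le K$.

For $0<\varepsilon<1$ the event $A=\{\mathrm d(\hat\nu_t,\nu)<\varepsilon\}$ is not negligible, by (7.7). Let $B$ be the union of the negligible events from (7.4), Step 2, (7.7), and (7.6) with $a,i\le1/\varepsilon$. Then $\mathbb P^t(B)<\varepsilon\,\mathbb P^t(A)$ infinitely often. For these $T$ there is a sample in $A$ given which $B$ has conditional probability less than $\varepsilon$. In particular, this sample is balanced.

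Letting $\varepsilon\to0$, we obtain a subsequence and balanced samples $x$ such that, in posterior probability,
$$
S/K\to s,\qquad\nu_p\to\nu,\qquad M_{a,i}\to m_{a,i}(\nu)\ \text{ for all }a,i, \tag{7.8}
$$
and
$$
\frac1K\sum_{j=1}^K\Big|y_j-\frac{\ell u_j}K\Big|\le\int\sqrt{tu}\,d\nu(u)+o_P(1). \tag{7.9}
$$
In (7.9) we used that $\int\sqrt u\,d\nu$ is continuous on $\mathcal M$, because the means are bounded.

*Step 6: $\nu$ is not the point mass at zero.* Assume that it is. Then (7.8) gives $\sum_{j=1}^K\min(\lambda_j,1)=o_P(K)$.

In case (S) decrease each of $x_1,\dots,x_K$ by one. The gain in coordinate $j$ is at least $1-2\min(\lambda_j,1)$, so $\gamma(x)\ge K(1-o(1))$.

In case (P) take $f_0=x_0$ and $f_j=(K+\ell)y_j/\ell$ for $1\le j\le K$. Here $\sum_jy_j=\ell$ and $\sum_ju_j=K$. Hence $f\in\mathcal A(x)$ and, by (7.8) and (7.9),
$$
\sum_{j=1}^K|f_j-\lambda_j|\le\frac{K+\ell}\ell\sum_{j=1}^K\Big|y_j-\frac{\ell u_j}K\Big|+|K+\ell-S|=o_P(K).
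$$
At the same time, $\sum_{j=1}^K|x_j-\lambda_j|\ge K-o_P(K)$. The gain is bounded in absolute value by $\|f-x\|_1\le2K$, so again $\gamma(x)\ge K(1-o(1))$.

In both cases this contradicts the fact that $x$ is balanced.

*Step 7: the quantile equations.* By Step 6, for every $a\ge1$ the proportion of $j\in\{1,\dots,K\}$ with $x_j=a$ tends to $m_{a-1,0}(\nu)>0$. The functions $e^{-iu}$, $i\in\mathbb N$, determine weak convergence. So, by (7.8), the empirical measure of the corresponding $u_j$ converges, in posterior probability, to the probability measure
$$
\nu_{t,a}(du)\propto u^{a-1}e^{-tu}\,\nu(du).
$$

Assume that $\nu$ has no atom at any point $a/s$, $a\ge1$. This excludes only countably many $s$. Put $\tau_a=\nu_{t,a}\{u:su>a\}$, and recall that $\lambda_j=(S/K)u_j$ and $\delta\to0$. By bounded convergence, the averages of
$$\mathbb P(\lambda_j\ge a+\delta\mid x)\quad\text{and}\quad\mathbb P(\lambda_j\le a-\delta\mid x)$$
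over these $j$ tend to $\tau_a$ and $1-\tau_a$, respectively.

Now average (4.1) over $i,j\in\{1,\dots,K\}$ with $x_i=a$ and $x_j=a'$. In the limit we get $\tau_a\le\tau_{a'}$ for all $a,a'\ge1$. Thus $\tau_a=\tau(s)$ does not depend on $a$.

This holds for all but countably many $s\ge2$, with the same $\nu$. Hence the nonzero measure $\mu(du)=u^{-1}e^u\nu(du)$ on $(0,\infty)$ satisfies (7.1), which contradicts Lemma 6. $\square$

**Proof of Lemma 4.** Let $\ell\le TK$ be the smallest index with the property in Lemma 3. For $i<\ell$ we have, by (7.2) and (7.3),
$$Z_{i+1}/Z_i\ge\tfrac\delta2\,\rho(K-1)\ge\delta/n.$$
Therefore,
$$
\mathbb E\gamma(x)\ge\delta^2e^{-K}Z_\ell\ge\delta^2e^{-K}(\delta/n)^{TK}Z_0,\qquad Z_0=\mathbb E\,p_0^N . \tag{7.10}
$$
It remains to show that $Z_0$ and $\mathbb E\gamma(x)$ cannot both be small.

First, consider case (P). If $\mathbb E\gamma(x)\le\delta^2/2$, then $x$ is balanced with probability at least $1/2$. Since $x_0\ge1$, (4.2) gives $\mathbb P(\lambda_0\ge1/2)\ge\delta/2$. Thus $Z_0\ge\frac\delta2(2n)^{-n}$, and the statement follows from (7.10).

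Next, consider case (S), where $K=T$ is an absolute constant. Given $p$, we have $x_0=1+B$ with $B\sim\mathrm{Bin}(N,p_0)$. Let $\chi=1$ if $np_0\le B+1/2$, and $\chi=-1$ otherwise. By (4.3),
$$\mathbb E[\chi\mid x]\le2\gamma(x).$$

Put $q=K+3$ and $\omega(b)=\binom N{b-q}/\binom Nb$, so that $0\le\omega\le n^q$. Shift the summation index by $q$ and use $np_0\le Np_0+K+1$. This gives
$$
\mathbb E[\omega(B)\chi\mid p]\ge\Big(\frac{p_0}{1-p_0}\Big)^q\Big\{2\,\mathbb P(B\ge Np_0-2\mid p)-1-\mathbb P(B>N-q\mid p)\Big\}. \tag{7.11}
$$

Let $L=N(1-p_0)$ and assume that $L\ge2$. We claim that
$$\mathbb P(B\ge Np_0-2\mid p)\ge\tfrac12+c/\sqrt L.$$
This is clear if $Np_0\le2$. Otherwise, $\mathbb P(B\ge\lfloor Np_0\rfloor\mid p)\ge1/2$, because a binomial median lies between $\lfloor Np_0\rfloor$ and $\lceil Np_0\rceil$, cf. [15]. By Chebyshev's inequality, the mode of $B$ has probability at least $c/\sqrt L$. The point $\lfloor Np_0\rfloor-1$ is at most two steps below the mode, and each of these steps decreases the probability by a factor of at most $4$. This proves the claim.

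Also, Markov's inequality for $2^{B-N}$ gives $\mathbb P(B>N-q\mid p)\le2^qe^{-L/2}$. Hence there are absolute constants $L_0$ and $c_2\in(0,1]$ such that the expression in braces in (7.11) is at least $2c_2/\sqrt n$ whenever $L\ge L_0$.

Let $\alpha=c_2n^{-1/2}(2n)^{-q}$ and $L\ge L_0$. If $np_0>1/2$, then the right side of (7.11) is at least $2\alpha$. If $np_0\le1/2$, then $\chi=1$. In both situations $\mathbb E[(\omega(B)+\alpha)\chi\mid p]\ge\alpha$. Since $0\le\omega+\alpha\le2n^q$, we conclude that
$$
\alpha-3n^q\,\mathbb P(L<L_0)\le\mathbb E\big[(\omega(B)+\alpha)\chi\big]\le4n^q\,\mathbb E\gamma(x).
$$
For $N\ge2L_0$ we have $Z_0\ge e^{-2L_0}\mathbb P(L<L_0)$. So $Z_0+\mathbb E\gamma(x)\ge n^{-C}$, and (7.10) completes the proof. $\square$

**Proof of Lemma 1.** Let $d_j=|h_j-p_j|$. We have $v=\sum_jv_j$, where
$$
v_j=\frac1m\big\{F_j(mp_j)-F_j(\eta_j)-F_j'(\eta_j)(mp_j-\eta_j)\big\}.
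$$
The second difference $G_j(t+2)-2G_j(t+1)+G_j(t)$ equals $\sigma_j^{-1}1\{|t-\eta_j|\le6\sigma_j\}$. Hence
$$
F_j''(\lambda)=\frac{m-1}{m\sigma_j}\,\mathbb P\big(|\mathrm{Bin}(m-2,\lambda/m)-\eta_j|\le6\sigma_j\big)\ge0 .
$$
If $|\lambda-\eta_j|\le\sigma_j$, then this binomial variable has mean within $3\sigma_j$ of $\eta_j$ and variance at most $2\sigma_j^2$. Chebyshev's inequality and $m\ge3$ give $F_j''(\lambda)\ge1/(2\sigma_j)$. Together with convexity and $0\le F_j'\le13$, this yields
$$
\tfrac14\min\big(d_j,\ md_j^2/\sigma_j\big)\le v_j\le13d_j , \tag{7.12}
$$
which proves the first statement.

Next, let $j\notin J$, so that $\sigma_j=1$ and $nh_j\le1/8$. Using $|\alpha-\beta|=\alpha+\beta-2\min(\alpha,\beta)$, the bound $\theta\le1/2$ and (2.1), we get
$$
|h^\theta_j-p_j|-r(p_j)\le h_j-p_j-\theta h_j+\big[2p_j\min(1,np_j)-\min(h_j,p_j)\big].
$$
If $p_j\le2h_j$, the bracket is nonpositive, since $2np_j^2\le8nh_j\min(h_j,p_j)$. Otherwise $p_j\le2d_j$, and the bracket is at most $24\min(d_j,md_j^2)\le96v_j$, because $n\le3m$.

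Both $h$ and $p$ have sum one, so $\sum_{j\notin J}(h_j-p_j)\le\sum_{j\in J}d_j$. Also, $r(p_j)\ge r(h_j)-2d_j$. Therefore,
$$
\|h^\theta-p\|_1-R(\hat p_n,p)\le96\sum_{j\notin J}v_j-\theta b_n+\sum_{j\in J}\big\{4d_j-r(h_j)\big\}.
$$

By (2.1) there is $c_1\in(0,1]$ such that $r(h_j)\ge2c_1\sigma_j/m$ for all $j\in J$ with $h_j\le1/2$. At most one index has $h_j>1/2$, and for it $2c_1\sigma_j/m\le2/\sqrt m$. Finally, (7.12) implies
$$4d_j\le c_1\sigma_j/m+64v_j/c_1.$$
The second statement follows with $C_1=96/c_1$. $\square$
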